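# Bayesian model comparison with the Hyvärinen score: how many posteriors does consistency require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hyvärinen score allows Bayesian models with vague priors to be compared. Its batch version involves one posterior distribution per model and is inconsistent for nested models. Its prequential version involves $T$ posteriors for $T$ observations. We determine how many are needed, among all criteria that score each observation under posteriors that include it, with data-independent weights summing to one. For nested Normal linear models with known variance, flat priors and dimensions differing by $r$, a criterion with $K$ posteriors fails to prefer the smaller true model with probability at least $\mathbb P(\chi^2_{Kr}>2Kr)$, and this bound is attained. For smooth nested i.i.d. models with compact parameter sets, consistency in probability is achievable if and only if $K\to\infty$. Almost sure consistency has a sharp threshold at a multiple of $\log\log T$, and we identify the constant. We also characterize when a fixed number of large-sample posteriors suffices if they may score held-out observations.

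## 1 Introduction

### 1.1 Batch and prequential scores

Bayes factors are sensitive to the vagueness of priors, and are undefined when priors are improper. Dawid and Musio (2015) proposed to replace the logarithmic score by the score of Hyvärinen (2005),
$$\mathcal H(y,p)=2\Delta_y\log p(y)+\|\nabla_y\log p(y)\|^2,$$
which is proper and ignores the normalizing constant of $p$ (see also Parry et al., 2012). The *batch* score applies $\mathcal H$ once, to the marginal density of $y_{1:T}$. The *prequential* score adds up $\mathcal H(y_t,p(\cdot|y_{1:t-1}))$ over $t$. Dawid and Musio showed that, for Normal linear models, the first is inconsistent and the second is consistent.

Shao, Jacob, Ding and Tarokh (2019) extended consistency of the prequential score to regular non-nested models and stated a conjecture for nested ones. Since the batch score fails, they were led to approximate all $T$ successive posteriors, using sequential Monte Carlo. Jewson and Rossell (2022) point to these $T$ updates as a drawback. They obtain a consistent criterion by a different construction, which requires proper priors. This leaves open how far the number of posteriors can be reduced from $T$.

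A toy example suggests the answer. Compare $\mathcal N(0,1)$ with $\mathcal N(\mu,1)$ under a flat prior on $\mu$, when the smaller model is true. The difference of batch scores is $2-T\bar Y_T^2$, which has the wrong sign with probability $0.157$. Cutting the sample into $K$ parts and adding their batch scores gives $2K-\chi^2_K$. Each posterior thus supplies one unit of expected penalty, whereas $T\bar Y_T^2$ comes close to $2\log\log T$ infinitely often.

We show that no choice of overlapping subsamples and weights does better, and we find the corresponding limits for regular i.i.d. models. For a Normal mean with a regular prior, the result takes a simple form. If the posterior is recomputed only at the times $\lceil\exp(\beta^k)\rceil$ and at the final time $T$, then selection is almost surely consistent when $1<\beta<\sqrt e$, and is not when $\beta>\sqrt e$.

The scale $\log\log T$ is familiar from the minimal penalty of Hannan and Quinn (1979). Here no penalty is chosen, and the task is to bound the penalty that any arrangement of $K$ posteriors can generate. We borrow two ideas: an inequality of Bakirov (1995), which we extend to indefinite quadratic forms, and the change of measure used by Farrell (1964) for sequential tests.

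Section 2 defines the class of criteria and treats a fixed number of posteriors. Section 3 lets this number grow. Section 4 considers held-out observations, and Section 5 discusses limitations. All proofs are in the supplement, Sections S1 to S5.

### 1.2 Terminology and notation

Observations are real-valued, with law $\mathbb P_\star$ and expectation $\mathbb E_\star$. Following Shao et al. (2019), the *H-factor* $\mathrm{HF}_T$ is the score of $M_2$ minus that of $M_1$, so positive values favor $M_1$. Except in Proposition 1, $M_1$ is true and nested in $M_2$, which has $r\ge1$ more parameters. A criterion is *weakly consistent* if $\mathbb P_\star(\mathrm{HF}_T>0)\to1$. It is *strongly consistent* if, almost surely, $\mathrm{HF}_T>0$ for all large $T$. We write $[n]=\{1,\dots,n\}$ and $y_A=(y_i)_{i\in A}$.

## 2 H-scores with a fixed number of posteriors

### 2.1 Scoring designs

For $i\in A\subseteq[T]$, let
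$$\mathcal H_{i,A}(M)=2\,\partial_{y_i}^2\log p_M(y_A)+\big(\partial_{y_i}\log p_M(y_A)\big)^2 .$$
This is the score of the prediction of $y_i$ from the other observations in $A$. For an i.i.d. model, put $u(y,\theta)=\partial_y\log p(y|\theta)$ and $H=2\partial_yu+u^2$. Differentiating under the integral gives the identity of Dawid and Musio (2015),
$$\mathcal H_{i,A}(M)=\mathbb E\big[H(y_i,\Theta)\,\big|\,y_A\big]+\operatorname{Var}\big[u(y_i,\Theta)\,\big|\,y_A\big].\tag{1}$$
A single posterior $p(d\theta|y_A)$ therefore provides $\mathcal H_{i,A}$ for every $i\in A$.

A *design with $K$ posteriors* consists of non-empty sets $A_1,\dots,A_K\subseteq[T]$ and weights $w_{ik}\ge0$, chosen without looking at the data. We require $w_{ik}=0$ for $i\notin A_k$, and $\sum_kw_{ik}=1$ for every $i\in[T]$. Its H-factor is
$$\mathrm{HF}_T=\sum_{k=1}^K\sum_{i}w_{ik}\,\Delta_{i,A_k},\qquad \Delta_{i,A}=\mathcal H_{i,A}(M_2)-\mathcal H_{i,A}(M_1).\tag{2}$$
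Every design inherits propriety and homogeneity from $\mathcal H$. The batch score has $K=1$ and the prequential score has $K=T$. Data splitting and averages of prequential scores over permutations are also designs. Designs for different values of $T$ need not be related to each other.

### 2.2 Regular nested models

Let $M_2$ be an i.i.d. model whose parameter $\theta=(\theta_1,\eta)\in\mathbb R^{d-r}\times\mathbb R^r$ lies in a compact convex set $\mathbb T_2$. Let $M_1$ be its restriction to $\mathbb T_1=\{\theta\in\mathbb T_2:\eta=0\}$, which is a single point if $r=d$. The true parameter belongs to $\mathbb T_1$ and is interior to $\mathbb T_2$. We translate it to $0$, and write $p_\star=p(\cdot|0)$ and $\ell(y)=\nabla_\theta\log p(y|0)$. We call the pair *regular* if the following conditions hold.

* **(a)** $p(y|\theta)>0$ on $\mathbb R\times\mathbb T_2$. The function $\log p$ and its mixed derivatives, up to order two in $y$ and three in $\theta$, are continuous. They are bounded in absolute value by a function $F(y)\ge1$ that has all its moments under $p_\star$.
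* **(b)** $p(\cdot|\theta)\ne p_\star$ for $\theta\ne0$. The matrix $I=\mathbb E_\star[\ell\ell^\top]$ is invertible and equals $-\mathbb E_\star[\nabla_\theta^2\log p(Y|0)]$.
* **(c)** The prior of $M_j$ has a positive Lipschitz density on $\mathbb T_j$.

Condition (a) justifies (1) and integration by parts. Together with (b) and (c), it implies posterior concentration.

### 2.3 The smallest possible error probability

**Theorem 1.**

*(i) Consider nested Normal linear models with a common known variance and flat priors on the coefficients. Take any design with $K$ posteriors such that the regressors of $M_2$ have full column rank on each $A_k$. Under $M_1$,*
$$\mathbb P_\star(\mathrm{HF}_T\le0)\ \ge\ \mathbb P(\chi^2_{Kr}>2Kr),$$
*with equality when the sets $A_k$ partition $[T]$.*

*(ii) For every regular pair, and every sequence of designs with $K$ fixed and $\min_k|A_k|\to\infty$,*
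$$\liminf_{T\to\infty}\mathbb P_\star(\mathrm{HF}_T<0)\ \ge\ \mathbb P(\chi^2_{Kr}>2Kr).$$

In the setting of (i), splitting the data is exactly optimal at every sample size that permits it. With one extra parameter, an error probability of 5% requires eight posteriors, since the bound is $0.051$ for $K=7$ and $0.042$ for $K=8$. By (ii), no regular pair can do with fewer large-sample posteriors.

## 3 H-scores with a growing number of posteriors

### 3.1 Lower bounds

For a regular pair, let $\dot\ell=\partial_y\ell$, $\xi(y)=\nabla_\theta H(y,0)$ and $J=\mathbb E_\star[\dot\ell\dot\ell^\top]$. With $I_{11}$ the block of $I$ that corresponds to $\theta_1$, define
$$G_2=I^{-1},\qquad G_1=\operatorname{diag}(I_{11}^{-1},0),\qquad G=G_2-G_1,\qquad\Gamma=G_2JG_2-G_1JG_1 .$$
Let $\Sigma$ be the covariance matrix of $\psi=(\ell,\xi)$ under $p_\star$, and let $q(z,x)=-x^\top Gz-z^\top\Gamma z$ for $(z,x)\in\mathbb R^{2d}$. Our constants are
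$$\delta=\operatorname{tr}(JG),\qquad\lambda=\max_{|v|\le1}q(\Sigma^{1/2}v),\qquad\kappa=\frac{2\lambda}{\delta},\qquad\kappa_0=\frac{2\lambda}{\sup_n\delta_n},\tag{3}$$
where $\delta_n$ is the expected batch H-factor of $n$ observations. Section S1 shows that $\delta,\lambda>0$ and $\delta_n\to\delta$, so that $0<\kappa_0\le\kappa$. For orthogonal parameters, $\delta$ is the constant $\delta_{21}$ of Shao et al. (2019).

The constant $\kappa$ does not depend on the priors, whereas $\kappa_0$ may, through posteriors based on a few observations. We say that a sequence of designs *has large sets* if, for every $m$, the proportion of its sets with at most $m$ elements tends to zero.

**Theorem 2.** *Consider a regular pair and any sequence of designs with $K_T$ posteriors. Let $0<c<\kappa_0$, or only $0<c<\kappa$ if the designs have large sets.*

*(i) If $K_T=o(\log T)$, there is $c_1>0$ such that $\mathbb P_\star(\mathrm{HF}_T<0)\ge c_1e^{-K_T/c}$ for all large $T$.*

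*(ii) If $K_T\le c\log\log T$ for all large $T$, then $\mathrm{HF}_T<0$ infinitely often with positive probability.*

Applied along subsequences, (i) shows that weak consistency forces $K_T\to\infty$. It also shows that $o(\log T)$ posteriors cannot make the error probability decay as a power of $T$.

### 3.2 Consistency of block-prequential H-scores

Fix integers $0=t_0<t_1<\cdots$ and let $K_T=\min\{k:t_k\ge T\}$. The *block-prequential design* takes $A_k=[\min(t_k,T)]$, with $w_{ik}=1$ when $t_{k-1}<i\le\min(t_k,T)$. Equivalently, it applies the multivariate Hyvärinen score to the joint prediction of each block from the earlier ones. It has large sets.

The right side of (1) has the unbiased estimator
$$H(y_i,\Theta)+\tfrac12\big(u(y_i,\Theta)-u(y_i,\Theta')\big)^2,\tag{4}$$
where $\Theta,\Theta'$ are independent posterior draws. Let $\widehat{\mathrm{HF}}_T$ be obtained from (4) with one independent pair of draws per block and per model.

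**Theorem 3.** *Consider a regular pair. In (i) and (ii), take a block-prequential design with $\sum_k(t_{k-1}/t_k)^{1/2}<\infty$.*

*(i) Both $\mathrm{HF}_T/K_T$ and $\widehat{\mathrm{HF}}_T/K_T$ converge in probability to $\delta$.*

*(ii) If $K_T/\log\log T\to c\in(0,\infty]$, then almost surely*
$$\liminf_{T\to\infty}\frac{\mathrm{HF}_T}{K_T}=\delta\Big(1-\frac\kappa c\Big).$$

*(iii) For every $c>\kappa_0$, some strongly consistent sequence of designs has $K_T\le c\log\log T$ for all large $T$.*

By Theorems 2 and 3, the threshold for strong consistency is $\kappa_0\log\log T$ among all designs, and $\kappa\log\log T$ among designs with large sets. For weak consistency, the $t_k$ may grow as fast as we like. The total number of exact posterior draws can therefore diverge arbitrarily slowly.

Using blocks also preserves the limit that Shao et al. (2019, Theorem 1) obtained for non-nested or misspecified models.

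**Proposition 1.** *Let the data be i.i.d. from any density $p_\star$. Let $M_1,M_2$ be i.i.d. models with compact convex parameter sets and proper priors. Assume that each satisfies (a) and that its posterior converges weakly to a point $\theta_j^\star$, almost surely. Then every block-prequential design satisfies, almost surely,*
$$\mathrm{HF}_T/T\to\mathbb E_\star\big[\mathcal H(Y,p_2(\cdot|\theta_2^\star))\big]-\mathbb E_\star\big[\mathcal H(Y,p_1(\cdot|\theta_1^\star))\big].$$

### 3.3 Illustration with Normal models

When $r=1$ we can write $G=gg^\top$. Let $\zeta$ be the residual of $g^\top\xi$ after projection on the coordinates of $\ell$ in $L^2(p_\star)$. Section S4 shows that
$$\kappa=1+\sqrt{1+\mathbb E_\star[\zeta^2]/\delta^2}\ \ge\ 2.\tag{5}$$

If $M_2$ is a Normal location, scale or location-scale family, then $\xi$ is linear in $\ell$, so $\kappa=2$. The times $t_k=\lceil\exp(\beta^k)\rceil$, with repetitions removed, give $c=1/\log\beta$. This yields the threshold $\beta=\sqrt e$ of Section 1.1.

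The constant can be arbitrarily large. Test $\eta=0$ in the family
$$p(y|\eta)\propto\exp\{-y^2/2+\eta\,(y+\omega^{-1}\sin\omega y)\},\qquad|\eta|\le1.$$
Here $\xi(y)=-2\omega\sin\omega y-2y(1+\cos\omega y)$. As $\omega\to\infty$ we have $I\to1$, $\delta\to3/2$ and $\mathbb E_\star[\zeta^2]\sim2\omega^2$, so $\kappa\to\infty$. Hence no sequence of designs with large sets and $K_T=O(\log\log T)$ is strongly consistent for all regular pairs. By contrast, the times $t_k=\lceil\exp(e^{\sqrt k})\rceil$ work for every regular pair, with $K_T\sim(\log\log T)^2$.

## 4 H-scores with held-out observations

Draws from $p(d\theta|y_A)$ can be reweighted to score an observation outside $A$, and one may wish to count this as free. Define an *extended design* by allowing $w_{ik}>0$ for $i\notin A_k$ in (2), with $\Delta_{i,A}=\Delta_{i,A\cup\{i\}}$. Cross-validation with relatively small training sets is consistent for linear regression under squared error (Shao, 1993), so one might expect a bounded number of posteriors to be enough. For the Hyvärinen score, this requires an orthogonality property.

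**Theorem 4.** *For a regular pair, a weakly consistent sequence of extended designs with $K$ fixed and $\min_k|A_k|\to\infty$ exists if and only if $GJG_1=0$. In that case $K=1$ suffices.*

The condition says that directions $I$-orthogonal to $M_1$ are also $J$-orthogonal to it. It holds when $M_1$ has no free parameter. It already fails for $\mathcal N(\mu,\mu)$ nested in $\mathcal N(\mu,v)$. At $\mu=v=1$ we have $I=\operatorname{diag}(1,1/2)$ and $J=\operatorname{diag}(1,1)$, and the directions $(1,1)$ and $(1,-2)$ are orthogonal for $I$ but not for $J$. For such pairs, the number of large-sample posteriors must diverge even when reweighting is free.

## 5 Discussion

For regular i.i.d. models, consistency of the H-score needs only a small fraction of the $T$ prequential posteriors. Each of those retained can be approximated separately, for instance by Markov chain Monte Carlo. Fewer posteriors mean a weaker penalty, and Theorems 1 and 2 bound the resulting probability of overfitting from below.

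These bounds count posteriors within criteria of the form (2). They are not bounds on the running time of arbitrary algorithms, and Theorems 1 and 2 do not apply to extended designs. Random designs drawn independently of the data are covered by conditioning, but data-dependent designs are not. We have not treated the boundary cases $c=\kappa$ and $c=\kappa_0$, nor improper priors outside Theorem 1(i). An extension to state-space models, where blocks would involve smoothing distributions, remains open.

## Supplement

### S1 Expansion of the H-factor

We work with a regular pair. Constants $C$ do not depend on $n$, $T$ or the design, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P_\star)$. We write $R\prec\rho_n$, or $R=O_\prec(\rho_n)$, if $\|R\|_p\le C_{p,\epsilon}\,n^\epsilon\rho_n$ for all $p<\infty$, $\epsilon>0$ and $n\ge1$, uniformly in any weights involved. Such bounds multiply, by Hölder's inequality. For centered i.i.d. variables and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
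$$\Big\|\sum_iw_iU_i\Big\|_p\le C_p\Big(\sum_iw_i^2\Big)^{1/2}\|U_1\|_p.\tag{6}$$

Let $f$ be continuously differentiable, with $|f|$ and $|f'|$ bounded by a multiple of a power of $F$. Then $fp_\star$ and its derivative are integrable, so
$$\mathbb E_\star[f'(Y)+f(Y)u(Y,0)]=0.\tag{7}$$
At $\theta=0$ we have $\xi=2\partial_y\dot\ell+2u\dot\ell$ and $\nabla^2_\theta H=2\partial_y\nabla_\theta^2u+2u\nabla^2_\theta u+2\dot\ell\dot\ell^\top$. Applying (7) to the entries of $\dot\ell$, $\dot\ell\ell^\top$ and $\nabla^2_\theta u$ gives
$$\mathbb E_\star\xi=0,\qquad\mathbb E_\star[\xi\ell^\top]=-2J,\qquad\mathbb E_\star[\nabla_\theta^2H(Y,0)]=2J.\tag{8}$$
Also $\mathbb E_\star\ell=0$, since $\theta=0$ maximizes $\mathbb E_\star\log p(Y|\theta)$.

The matrices $I^{1/2}G_jI^{1/2}$ are nested orthogonal projections. Hence $G$ is positive semidefinite of rank $r$, $G_jIG_j=G_j$ and $GIG_1=0$. If $v^\top Jv=0$, then $v^\top\ell$ is constant and centered, so $v=0$. Thus $J$ is positive definite and $\delta>0$. Finally,
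$$\operatorname{tr}(\Gamma I)=\delta,\qquad\mathbb E_\star[q(\psi)]=2\delta-\delta=\delta,\tag{9}$$
and the second identity implies $\lambda>0$.

Let $Z=n^{-1/2}\sum_{i\le n}\ell(Y_i)$ and $V=\sqrt n\,\Theta$. Let $\mathbb E_n$ denote expectation under the posterior of $M_j$ given $Y_{1:n}$.

**Lemma 1.** *We have $\mathbb E_nV-G_jZ\prec n^{-1/2}$ and $\operatorname{Cov}_nV-G_j\prec n^{-1/2}$. Moreover, $\mathbb E_n|V|^4$ is bounded in every $L^p$, uniformly in $n$.*

*Proof.* The claim is trivial if $\mathbb T_j$ is a point. Otherwise, let $L_n(\theta)$ be the log-likelihood ratio of $\theta$ against $0$. Fix $\epsilon\in(0,1/30)$ and $\gamma>0$. Let $\Omega_n$ be the event on which
$$|Z|\le n^\epsilon,\quad|n^{-1}\nabla^2L_n(0)+I|\le n^{\epsilon-1/2},\quad n^{-1}\textstyle\sum_iF(Y_i)\le2\mathbb E_\star F,\quad\sup_\theta|n^{-1}L_n-\mathbb E_\star L_1|\le\gamma .$$
By (6) and Markov's inequality, $\mathbb P_\star(\Omega_n^c)$ decays faster than any power of $n$. For the supremum we use a finite net, since the third inequality bounds the Lipschitz constant of $L_n/n$. As $|V|\le C\sqrt n$ and $Z$ is bounded in every $L^p$, it suffices to work on $\Omega_n$, with $n$ large. There, Taylor's formula gives
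$$L_n(v/\sqrt n)=v^\top Z-\tfrac12v^\top Iv+O\big(n^{\epsilon-1/2}|v|^2+n^{-1/2}|v|^3\big).$$

Choose $\rho>0$ so that the remainder is at most $v^\top Iv/4$ for $|v|\le\rho\sqrt n$. By (b) and compactness, we can then choose $\gamma$ with $\mathbb E_\star L_1(\theta)\le-2\gamma$ for $|\theta|\ge\rho$. It follows that $L_n(v/\sqrt n)\le-n^{4\epsilon}/C$ whenever $|v|>n^{2\epsilon}$.

For $|v|\le n^{2\epsilon}$, the likelihood ratio times the prior density, divided by the prior density at $0$, equals
$$\exp\big(v^\top Z-\tfrac12v^\top Iv\big)\big(1+O(n^{6\epsilon-1/2})\big).$$
On the span of $\mathbb T_j$, this exponential is proportional to the density of $\mathcal N(G_jZ,G_j)$, and its integral is bounded below. The region $|v|>n^{2\epsilon}$ contributes less than any power of $1/n$ to the moments of either distribution. The posterior moments of $V$ up to order four therefore differ from the Gaussian ones by $O(n^{14\epsilon-1/2})$. Since $\epsilon$ is arbitrarily small, the claims follow. ∎

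**Lemma 2.** *For $w\in[0,1]^n$, let $a=n^{-1}\sum_iw_i$ and $X=n^{-1/2}\sum_iw_i\xi(Y_i)$. Then*
$$\sum_{i\le n}w_i\Delta_{i,[n]}=2\delta a+X^\top GZ+a\,Z^\top\Gamma Z+R,\qquad R\prec n^{-1/2}.\tag{10}$$

*Proof.* In (1), expand $H$ to second order in $\theta$ and $u$ to first order. Since $\Theta$ is bounded,
$$\mathcal H_{i,[n]}(M_j)-H(Y_i,0)=\frac{\xi^\top\mathbb E_nV}{\sqrt n}+\frac{\operatorname{tr}\big(\nabla^2_\theta H\;\mathbb E_n[VV^\top]\big)}{2n}+\frac{\dot\ell^\top(\operatorname{Cov}_nV)\dot\ell}{n}+O\Big(\frac{F^2\,\mathbb E_n|V|^3}{n^{3/2}}\Big),$$
with all functions evaluated at $(Y_i,0)$. By (6) and (8),
$$n^{-1}\textstyle\sum_iw_i\nabla^2_\theta H=2aJ+O_\prec(n^{-1/2}),\qquad n^{-1}\sum_iw_i\dot\ell\dot\ell^\top=aJ+O_\prec(n^{-1/2}).$$
By Lemma 1, the weighted sum of the expansions is
$$X^\top G_jZ+a\,Z^\top G_jJG_jZ+2a\operatorname{tr}(JG_j)+O_\prec(n^{-1/2}).$$
Subtract the case $j=1$ from the case $j=2$. ∎

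Let $S_n=\sum_{i\le n}\psi(Y_i)$. With unit weights, the batch factor is $B_n=2\delta-q(S_n)/n+R$, so $\delta_n\to\delta$ by (9). For a design, we write $n_k=|A_k|$, and $a_k,Z_k,X_k$ for the quantities in (10) attached to $A_k$. Then
$$0\le a_k\le1,\qquad\sum_ka_kn_k=T,\qquad\sum_ka_k\ge1.\tag{11}$$

### S2 Proof of Theorem 1

Let $W=\sum_{j\le m}\mu_jN_j^2$, where the $N_j$ are independent standard Normal variables, $\mu_j\ge0$ and $\sum_j\mu_j=1$. We use two published facts, both also stated by Roosta-Khorasani and Székely (2015, Theorems 1 and 4).

* For $x>2$, and hence for $x=2$ by continuity, $\mathbb P(W>x)\ge\mathbb P(\chi^2_m>mx)$ (Bakirov, 1995).
* The density of $W$ is unimodal (Székely and Bakirov, 2003).

**Lemma 3.** *Let $N$ be a standard Normal vector. Let $Q$ be a symmetric matrix with trace $\tau>0$ and at most $m$ positive eigenvalues. Then $\mathbb P(N^\top QN>2\tau)\ge\mathbb P(\chi^2_m>2m)$.*

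*Proof.* Diagonalizing gives $N^\top QN/\tau=(1+b)W-W'$, with $W$ as above and $W'\ge0$ independent of $W$, with mean $b\ge0$. Let $f$ be the density of $W$ and $s(x)=\mathbb P(W>x)$. We will show that $s$ lies above its tangent at $2$.

First, $f$ is non-increasing on $[1,\infty)$. This is clear if only one $\mu_j$ is positive. Otherwise $f$ is bounded and continuous on $(0,\infty)$. Size-biasing turns $\chi^2_1$ into $\chi^2_3$, so
$$xf(x)=\sum_j\mu_j\,\mathbb E f(x-\mu_j\chi_2^2)\le\sup f .$$
Hence the mode $x_0$ is at most $1$.

Second, $s(1)\le1/2$. Let $\varphi$ be the characteristic function of $W$ and $v(t)=t-\frac12\sum_j\arctan(2\mu_jt)$. Fourier inversion gives
$$s(1)=\frac12-\frac1\pi\int_0^\infty\frac{|\varphi(t)|}{t}\sin v(t)\,dt .$$
On $(0,\infty)$, $v'$ is positive and increasing. After changing the variable to $v$, the integrand is $\sin v$ times the positive decreasing function $|\varphi|/(tv')$. Every period thus contributes a non-negative amount.

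Let $L(x)=s(2)-f(2)(x-2)$. Convexity gives $s\ge L$ on $[x_0,\infty)$. In particular, $L(0)\le2L(1)\le2s(1)\le s(0)$. As $s-L$ is concave on $[x_0\wedge0,x_0]=[0,x_0]$ and non-negative at both ends, $s\ge L$ on $[0,\infty)$. Therefore
$$\mathbb P(N^\top QN>2\tau)=\mathbb E\,s\Big(\frac{2+W'}{1+b}\Big)\ge L\Big(\frac{2+b}{1+b}\Big)\ge L(2)=s(2),$$
and Bakirov's inequality concludes the proof. ∎

*Proof of (i).* Rescale so that the noise vector $N$ is standard. Let $P_{jk}$ be the hat matrix of $M_j$ on $A_k$, and let $e_{jk}=N_{A_k}-P_{jk}N_{A_k}$ be the residual vector. The marginal density is proportional to $\exp(-|e_{jk}|^2/2)$, so
$$\mathcal H_{i,A_k}(M_j)=(e_{jk})_i^2-2+2(P_{jk})_{ii}.$$
Thus $\mathrm{HF}_T=2\tau-N^\top QN$, where
$$\tau=\sum_{i,k}w_{ik}(P_{2k}-P_{1k})_{ii},\qquad N^\top QN=\sum_{i,k}w_{ik}\big\{(e_{1k})_i^2-(e_{2k})_i^2\big\}.$$
Taking expectations gives $\operatorname{tr}Q=\tau$.

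Each $P_{2k}-P_{1k}$ is a projection of rank $r$. The quadratic form vanishes when $(P_{2k}-P_{1k})N_{A_k}=0$ for all $k$, which defines a subspace of codimension at most $Kr$. So $Q$ has at most $Kr$ positive eigenvalues, and Lemma 3 applies if $\tau>0$. If $\tau=0$, row $i$ of $P_{2k}-P_{1k}$ vanishes whenever $w_{ik}>0$, and $\mathrm{HF}_T=0$. For a partition, $\tau=Kr$ and $N^\top QN\sim\chi^2_{Kr}$. ∎

*Proof of (ii).* From any subsequence, extract one along which the $a_k$ and the covariance matrix of $(Z_k,X_k)_{k\le K}$ converge. This vector is a sum of independent centered terms whose third absolute moments total $O(\sum_kn_k^{-1/2})$. It therefore converges in law to a linear image of a standard Normal vector $N$.

By Lemma 2, $\mathrm{HF}_T$ converges in law to $2\tau-N^\top QN$. Here $\tau=\delta\lim\sum_ka_k\ge\delta$, and the quadratic form is the limit of $-\sum_k(X_k^\top GZ_k+a_kZ_k^\top\Gamma Z_k)$. Its mean is $\tau$, by (8) and (9). If $Gz=0$, then $G_1z=G_2z$ and $z^\top\Gamma z=0$. The form thus vanishes on a subspace of codimension at most $Kr$. Lemma 3 and the portmanteau theorem give the result. ∎

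### S3 Proof of Theorem 2

Let $\bar\delta=\sup_n\delta_n$, or $\bar\delta=\delta$ in the case of large sets. In both cases, (11) gives
$$\sum_ka_k\delta_{n_k}\le(\bar\delta+o(1))K_T.\tag{12}$$
Fix $c_2$ with $c<c_2<2\lambda/\bar\delta$. The maximum in (3) is attained at a unit vector $v$ in the range of $\Sigma$. Hence $\Sigma^{1/2}v=\mathbb E_\star[\psi h]$ for some linear combination $h$ of the coordinates of $\psi$ with unit variance. Truncating, centering and rescaling it gives a bounded function $h$ such that
$$\mathbb E_\star h=0,\qquad\mathbb E_\star h^2=1,\qquad\lambda_h:=q(\mathbb E_\star[\psi h])>c_2\bar\delta/2 .$$
Let $x=x_T$ satisfy $x\ge2K_T/c_2$ and $x=o(\log T)$, and put $\varepsilon=\sqrt{x/T}$. For large $T$, let $\mathbb Q_T$ be the law under which $Y_{1:T}$ are i.i.d. with density $(1+\varepsilon h)p_\star$.

*Step 1: Lemma 2 under $\mathbb Q_T$.* The function $n/\log(en)$ increases and $x=o(\log T)$. So for large $T$ and all $n\le T$, the likelihood ratio of $n$ observations has second moment
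$$(1+\varepsilon^2)^n\le e^{nx/T}\le(en)^{1/4}$$
under $\mathbb P_\star$. By the Cauchy–Schwarz inequality, the remainder in (10) satisfies
$$\|R\|_{L^2(\mathbb Q_T)}\le(en)^{1/16}\|R\|_4\le Cn^{-1/4}.$$

*Step 2: the mean.* Under $\mathbb Q_T$, $\psi$ has mean $\varepsilon\mathbb E_\star[\psi h]$ and covariance $\Sigma+O(\varepsilon)$. Hence
$$\mathbb E_{\mathbb Q_T}B_n=\delta-\lambda_hn\varepsilon^2+O(\varepsilon+n^{-1/4}).$$
For each fixed $n$ we also have $\mathbb E_{\mathbb Q_T}B_n\to\delta_n$, by dominated convergence. Since $\delta_n\to\delta$, these two facts give
$$\sup_{n\le T}\big|\mathbb E_{\mathbb Q_T}B_n-\delta_n+\lambda_hn\varepsilon^2\big|\to0 .$$
By exchangeability, the contribution of $A_k$ to (2) has mean $a_k\mathbb E_{\mathbb Q_T}B_{n_k}$. By (11) and (12), there is $\gamma>0$ such that, for large $T$,
$$\mathbb E_{\mathbb Q_T}\mathrm{HF}_T\le(\bar\delta+o(1))K_T-\lambda_hx\le-\gamma x .$$

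*Step 3: the second moment.* Apply (6) under $\mathbb Q_T$, where the moments of $\psi$ remain bounded. The $L^4$ norms of $Z_k$ and $X_k$ are at most $C(1+\varepsilon\sqrt{n_k})$ and $C(\sqrt{a_k}+a_k\varepsilon\sqrt{n_k})$. By (10), the contribution of $A_k$ has $L^2$ norm at most $C(1+a_kn_k\varepsilon^2)$. However the sets overlap, the triangle inequality gives
$$\|\mathrm{HF}_T\|_{L^2(\mathbb Q_T)}\le C(K_T+x)\le C'x .$$
The Cauchy–Schwarz inequality now yields $\gamma x\le C'x\,\mathbb Q_T(\mathrm{HF}_T<0)^{1/2}$. So for some $c_0>0$ and all large $T$,
$$\mathbb Q_T(\mathrm{HF}_T<0)\ge c_0.\tag{13}$$

*Step 4: return to $\mathbb P_\star$.* Under $\mathbb Q_T$, the log-likelihood ratio $\sum_{i\le T}\log(1+\varepsilon h(Y_i))$ has mean $x/2+o(1)$ and variance at most $2x$. By Chebyshev's inequality, it exceeds $x/2+C\sqrt x$ with probability at most $c_0/4$, for a suitable $C$. Every event $E$ determined by $Y_{1:T}$ therefore satisfies
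$$\mathbb Q_T(E)\ge c_0/2\quad\Longrightarrow\quad\mathbb P_\star(E)\ge(c_0/4)\,e^{-x/2-C\sqrt x}.\tag{14}$$
Taking $x=2K_T/c_2$ proves (i), because $c<c_2$.

*Step 5: proof of (ii).* Take $x_T=2b\log\log T$ with $b=c/c_2<1$. Let $T_j=j!$ and $D_j=\{\mathrm{HF}_{T_j}<0\}$. Suppose that $\mathbb P_\star(\limsup_jD_j)<c_0/4$. Then there is $j_0$ with $\mathbb P_\star(\bigcup_{j\ge j_0}D_j)<c_0/4$. The events $E_j=D_j\setminus\bigcup_{j_0\le i<j}D_i$ are disjoint.

The union removed from $D_j$ depends only on the first $T_{j-1}$ observations. On these, the chi-square divergence of $\mathbb Q_{T_j}$ from $\mathbb P_\star$ is at most $\exp(x_{T_j}/j)-1\to0$, so their total variation distance tends to zero. By (13), $\mathbb Q_{T_j}(E_j)\ge c_0/2$ for large $j$. Then (14) gives $\mathbb P_\star(E_j)\ge j^{-b-o(1)}$. These probabilities are not summable, which contradicts disjointness. ∎

### S4 Proofs of Theorem 3, Proposition 1 and formula (5)

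For $s<n$, let $B_{s,n}=\sum_{s<i\le n}\Delta_{i,[n]}$. Lemma 2 gives
$$\Big|B_{s,n}-2\delta+\frac{q(S_n)}n\Big|\le C\Big\{\frac sn\Big(1+\frac{|S_n|^2}n\Big)+\frac{|S_s||S_n|}n\Big\}+|R_{s,n}|,\qquad\|R_{s,n}\|_8\le Cn^{-1/4}.\tag{15}$$
By the Borel–Cantelli lemma, $R_{s(n),n}\to0$ almost surely for every deterministic sequence $s(n)<n$.

We use the multivariate law of the iterated logarithm (Strassen, 1964; Finkelstein, 1971). Almost surely, $S_T/\sqrt{2T\log\log T}$ is bounded and its set of limit points is $\{\Sigma^{1/2}v:|v|\le1\}$. Consequently,
$$\limsup_{T\to\infty}\frac{q(S_T)}{T\log\log T}=2\lambda\quad\text{a.s.}\tag{16}$$

*Completed blocks.* The variables
$$U_k=2\delta-\frac{q(S_{t_k}-S_{t_{k-1}})}{t_k-t_{k-1}}$$
are independent, with mean $\delta$ and bounded variance. Using (15) and expanding $q$, we get
$$\mathbb E_\star|B_{t_{k-1},t_k}-U_k|\le C\big\{(t_{k-1}/t_k)^{1/2}+t_k^{-1/4}\big\},$$
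which is summable. With $s=t_{K_T-1}$, the strong law of large numbers gives
$$\mathrm{HF}_T=\delta K_T+B_{s,T}+o(K_T)\quad\text{a.s.}\tag{17}$$

*Proof of (i).* By (15), $B_{s,T}$ is bounded in $L^1$, which proves the claim for $\mathrm{HF}_T$. For a block ending at $n$, let $V'=\sqrt n\,\Theta'$. The sum of (4) over the block differs from the sum of $H(Y_i,0)$ by at most
$$|X||V|+C\big(|V|^2+|V'|^2\big)\,n^{-1}\sum_{i\le n}F(Y_i)^2 .$$
By Lemma 1, this has bounded second moment. Given the data, the Monte Carlo errors of different blocks are centered and independent. Hence $\|\widehat{\mathrm{HF}}_T-\mathrm{HF}_T\|_2\le C\sqrt{K_T}$. ∎

*Proof of (ii).* Fix an integer $m\ge2$. For each $\epsilon>0$, Doob's inequality in $L^4$ gives
$$\mathbb P_\star\Big(\max_{t\le mt_k}|S_t|^2>\epsilon kt_k\Big)\le\frac{Cm^2}{\epsilon^2k^2},$$
which is summable in $k$. So along times with $T\le ms$, the right side of (15) at $n=T$ is almost surely $o(K_T)$.

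For large $T$ with $T>ms$, the law of the iterated logarithm bounds that right side by $C'm^{-1/2}\log\log T+o(1)$. Here $C'$ is almost surely finite and does not depend on $m$. Since $\log\log T=O(K_T)$, letting $m\to\infty$ gives
$$B_{s,T}=-q(S_T)/T+o(K_T)\quad\text{a.s.}$$
The result follows from (16) and (17). When $c=\infty$, we use $q(S_T)/T=O(\log\log T)$. ∎

*Proof of (iii).* Choose $m$ with $c\delta_m>2\lambda$, and let $K_T=\lfloor c\log\log T\rfloor$ for large $T$. Partition $[T]$ into $K_T-1$ consecutive sets of size $m$ and the remaining set $\{s+1,\dots,T\}$, where now $s=m(K_T-1)$.

The small sets contribute $(\delta_m+o(1))K_T$ almost surely. By Lemma 2 and the Borel–Cantelli lemma, the last set contributes
$$2\delta-\frac{q(S_T-S_s)}{T-s}+o(1)=-\frac{q(S_T)}T+O(1)\quad\text{a.s.}$$
By (16), $\liminf\mathrm{HF}_T/\log\log T=c\delta_m-2\lambda>0$. ∎

*Proof of Proposition 1.* For either model, let $e_i=\sup_{n\ge i}\mathbb E_n|\Theta-\theta^\star|$. By compactness, $e_i\to0$ almost surely. By (1) and (a), for all $n\ge i$,
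$$|\mathcal H_{i,[n]}-H(Y_i,\theta^\star)|\le CF(Y_i)^2e_i .$$
The averages of these bounds tend to zero almost surely, because the averages of $F(Y_i)^2$ converge. The strong law for $H(Y_i,\theta^\star)$ concludes the proof. ∎

*Proof of (5).* We have $\delta=g^\top Jg$, and $g^\top\ell$ has variance $\operatorname{tr}(GI)=1$. By (8), $\zeta=g^\top(\xi+2JG_2\ell)$. Substituting $G_2=G_1+gg^\top$ into $q$ gives
$$q(\mathbb E_\star[\psi h])=\delta\,\mathbb E_\star[g^\top\ell\,h]^2-\mathbb E_\star[g^\top\ell\,h]\;\mathbb E_\star[\zeta h].$$
As $h$ ranges over the unit ball of $L^2(p_\star)$, the vector $\mathbb E_\star[\psi h]$ ranges over $\{\Sigma^{1/2}v:|v|\le1\}$. Since $\zeta$ is orthogonal to $g^\top\ell$, the maximum is $\lambda=\frac12\big(\delta+\sqrt{\delta^2+\mathbb E_\star\zeta^2}\big)$. ∎

### S5 Proof of Theorem 4

*The matrix $\Gamma$.* If $GJG_1=0$, then $\Gamma=GJG$ is positive semidefinite, and it is non-zero by (9). Conversely, every $z=IG_1v$ satisfies $Gz=0$, $z^\top\Gamma z=0$ and $\Gamma z=GJG_1v$. So $\Gamma$ has a negative eigenvalue if $GJG_1\ne0$.

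*Held-out terms.* Let $A=[n]$ and $i>n$, with $Z$ computed from $A$. Apply Lemma 1 to $A\cup\{i\}$. The posterior mean of $\Theta$ is $G_jZ/\sqrt n+O_\prec(1/n)$, and its second moment is $O_\prec(1/n)$. It follows that
$$\Delta_{i,A}=\xi(Y_i)^\top GZ/\sqrt n+\rho_i,\qquad\rho_i\prec1/n,$$
$$\partial_y\log p_j(Y_i|Y_A)-u(Y_i,0)=\dot\ell(Y_i)^\top G_jZ/\sqrt n+O_\prec(1/n).$$
By (7), $\mathbb E_\star[\Delta_{i,A}|Y_A]$ is the conditional second moment of the last expression for $j=2$, minus that for $j=1$. Thus
$$\mathbb E_\star[\rho_i|Y_A]=Z^\top\Gamma Z/n+O_\prec(n^{-3/2}).$$
The $\rho_i$ are independent given $Y_A$. For weights in $[0,1]$ with total $bn$, we obtain
$$\Big\|\sum_iw_i\rho_i-bZ^\top\Gamma Z\Big\|_2\le C(\sqrt b+b)\,n^{-1/4}.$$

For an extended design, let $a_kn_k$ and $b_kn_k$ be the total weights inside and outside $A_k$. Let $X_k=n_k^{-1/2}\sum_{i\le T}w_{ik}\xi(Y_i)$ and $\sigma_T=\sum_k(a_k+b_k)\ge1$. Combining the last bound with Lemma 2 gives
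$$\mathrm{HF}_T=\sum_k\big\{2\delta a_k+X_k^\top GZ_k+(a_k+b_k)Z_k^\top\Gamma Z_k\big\}+o_{\mathbb P}(\sigma_T),\qquad\|X_k\|_2\le C\sqrt{\sigma_T}.$$
As in Section S2, we pass to subsequences along which the bounded coefficients and covariances below converge, and apply the central limit theorem.

*Case $\sigma_T\to\infty$.* The limiting covariance of $(Z_k)_{k\le K}$ is the Kronecker product of a correlation matrix with $I$. After diagonalization, $\mathrm{HF}_T/\sigma_T$ converges in law to $\sum_{k\le K}\mu_kN_k^\top\Gamma N_k$. Here the $N_k$ are independent $\mathcal N(0,I)$ vectors, and the $\mu_k\ge0$ sum to one.

If $GJG_1=0$, this limit is almost surely positive, so the single set $A_1=[\lceil\sqrt T\rceil]$ gives weak consistency. Otherwise the limit is negative with positive probability.

*Case of bounded $\sigma_T$.* Take a bounded, centered $h$ with unit variance and $\lambda_h>0$, as in Section S3. Append $U=T^{-1/2}\sum_ih(Y_i)$ to $(Z_k,X_k)_{k\le K}$, and let $\nu_k=\lim n_k/T$. In the Gaussian limit,
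$$(Z_k,X_k)=\sqrt{\nu_k}\,\big(\mathbb E_\star[\ell h],\,(a_k+b_k)\mathbb E_\star[\xi h]\big)\,U+\text{a term independent of }U .$$
The limit of $\mathrm{HF}_T$ is therefore a quadratic polynomial in $U$, with coefficients independent of $U$. Its leading coefficient is $-\lambda_h\sum_k(a_k+b_k)\nu_k=-\lambda_h<0$, so it is negative with positive probability.

If $GJG_1\neq0$, both cases rule out weak consistency. ∎
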